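# The Optimal Efficiency of Two-Stage Tests for Composite Null Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large mediation studies most hypotheses have both effects equal to zero, and the joint significance test is then conservative. Two-stage procedures filter such hypotheses and adjust the remaining tests by the number left. We ask how closely they can approach an oracle that knows how many hypotheses have a nonzero effect. We use the Gaussian model, require control of the familywise error rate (FWER) at all parameters, and measure efficiency by the ratio of sample sizes. The best efficiency, over all filters and all second-stage tests, is
$$\Big(1+\sqrt{\sqrt2-5/4}\Big)^{-1}=0.7116\ldots$$
An explicit procedure attains it and controls the FWER for any number of hypotheses. The minimum $p$-value filter cannot exceed $1/2$, and the product filter has efficiency zero. We also find the optimal efficiency for every lower limit on the number of nonzero effects and for mediation chains of any length. Finally, we show that no bounded number of filters matches the oracle.

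## 1 Introduction

Mediation analysis asks whether an exposure acts on an outcome through a third variable. Genome-wide studies ask this of many variables at once. Huang (2019), for example, looked for DNA methylation markers that connect socioeconomic conditions in childhood with adiposity in adulthood.

A variable is a mediator when two effects are nonzero, so the null hypothesis is a union of two lines. The joint significance test uses the larger of the two $p$-values and is calibrated for nulls far out on one of the lines. In a large study most hypotheses lie at the origin, where this test is very conservative.

Two-stage procedures first discard the hypotheses that appear to lie at the origin, and then adjust for the number that remain. ScreenMin (Djordjilović et al., 2019) filters by the smaller $p$-value. Related selection rules are due to Bogomolov and Heller (2018) and to Wang et al. (2022), whose AdaFilter chooses its threshold from the data. Djordjilović et al. (2020) optimize the ScreenMin threshold for a known signal distribution. In their simulations, the adaptive threshold does best when the two effects are equal, and a fixed threshold does best when they are not. Recent work includes improvements of AdaFilter (Tran, 2026), a two-stage test with asymptotically independent stages (Xu and Chan, 2026), and a nearly minimax test for composite nulls (Liu and Lin, 2026).

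Leibovici and Goldberg (2021) allow an arbitrary filter, and propose likelihood-ratio and product filters. They motivate filtration by an oracle that reveals the type of the null. They also stress that the types are not discrete, since a null may approach the origin at any rate. They leave the choice of filter open.

In this work we ask how much of an oracle's advantage the best two-stage procedure can recover when all these intermediate nulls are allowed. We give the exact answer (Theorem 4.1). The optimal procedure needs about 40.5% more observations than the oracle in the worst case. If one only requires power when at least $m^{f_0}$ of the $m$ hypotheses may have a nonzero effect, the loss disappears exactly when $f_0\ge1/4$. A common threshold on the larger $p$-value, as in AdaFilter, needs $f_0\ge1/2$. For $f_0=0$, no fixed number of filters removes the loss (Theorem 4.5). To our knowledge, these are the first efficiency bounds that hold over all filters.

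Several of our tools are standard. The sparse scaling and the use of excess counts follow Donoho and Jin (2004); see Abraham et al. (2024) for sharp multiple testing boundaries with simple nulls. Our second stage combines weighted Bonferroni (Genovese et al., 2006) with a confidence bound for a nuisance quantity (Berger and Boos, 1994). The lower bounds compare two priors, and the loss is a price of adaptation in the spirit of Lepski (1990).

Section 2 defines the model and the oracle. Section 3 presents the procedure, and Section 4 gives the efficiency results. The longer proofs are in the Appendix.

## 2 Testing for Mediation

### 2.1 Definitions and Assumptions

Let $Z^i$ be the vector of standardized estimators of the effects in the $i$-th hypothesis. We use the normal model of Leibovici and Goldberg (2021), with $d\ge2$ effects. Ordinary mediation is $d=2$. Larger $d$ describes a chain of mediators, or replication in $d$ studies.

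**Assumption 2.1.** The vectors $Z^1,\dots,Z^m$ are independent, and $Z^i\sim P_{\theta^i}=\mathrm N(\theta^i,I_d)$.

The hypothesis $H^i$ states that $\theta^i\in\Theta_0=\{\theta:\theta_1\cdots\theta_d=0\}$. A *procedure* is a sequence of multiple tests indexed by $m$. Fix $\alpha\in(0,1)$. A procedure is *valid* if the limit superior of its largest FWER, over all configurations $(\theta^1,\dots,\theta^m)$, is at most $\alpha$.

Write $\ell=\sqrt{2\log m}$, and let $G_d$ be the survival function of $\chi^2_d$. For $x\in\mathbb R^d$ with Euclidean norm $|x|$, put
$$y(x)=\min_j|x_j|,\qquad w(x)=\sqrt{|x|^2-y(x)^2},\qquad s=\sqrt{1-1/d}.$$
The joint significance $p$-value is $G_1(y(Z^i)^2)$. The quantity $w(x)$ is the largest norm left after deleting one coordinate. Hence $w(x)\ge s|x|$, and
$$\min_{u\in\Theta_0,\ |u|=h}|x-u|^2=(w(x)-h)^2+y(x)^2. \tag{2.1}$$

### 2.2 The Oracle and Relative Efficiency

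For $0<f<1$, call a configuration *$f$-sparse* if at most $m^f$ of the vectors $\theta^j$ are nonzero.

**Definition 2.2.** Let $x\notin\Theta_0$. A procedure *detects* $(x,f)$ if the probability of rejecting $H^i$ tends to one, uniformly over $i$ and over $f$-sparse configurations with $\theta^i=\ell x$.

The oracle knows $f$, and has to control the FWER only on $f$-sparse configurations. Its reach is described by
$$g(x,f)=\min\big\{|x|,\ y(x)/\sqrt f\big\}.$$

**Proposition 2.3.** The oracle can detect every $(x,f)$ with $g(x,f)>1$. It cannot detect any $(x,f)$ with $g(x,f)<1$.

**Definition 2.4.** Let $0\le f_0<1$. Consider the numbers $\lambda\ge1$ such that a procedure detects every $(x,f)$ with $f>f_0$ and $g(x,f)>\lambda$. Its *efficiency* $\operatorname{eff}(f_0)$ is the supremum of $\lambda^{-2}$ over these numbers, or zero if there are none.

Standardized effects grow as the square root of the sample size, and $g$ is homogeneous in $x$. Thus the efficiency is the worst-case ratio of the oracle's sample size to that of the procedure. The choice $f_0=0$ asks for adaptation to every sparsity level.

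## 3 Filtration

### 3.1 The Filtration Algorithm

**Definition 3.1.** A procedure *has $k$ filters* if there are $k$ Borel sets in $\mathbb R^d$ such that the decision on $H^i$ depends on the data only through $Z^i$ and the numbers of observations in these sets. The sets and the decision rules may depend on $m$. A *two-stage procedure* has one filter $Q$, with count $F=\#\{j:Z^j\in Q\}$, and retains $H^i$ whenever $Z^i\notin Q$.

The shape of $Q$, the base test and the adjustment by $F$ are unrestricted. The following procedure will turn out to be optimal.

**Algorithm 1.** Let $Q$ have a complement that is convex and symmetric about the origin.

1. Retain every hypothesis with $Z^i\notin Q$, and let $F$ be the number that remain.
2. With $\kappa=\log(3/\alpha)$, compute
$$\widehat N=\max\Big\{1,\ F-mP_0(Q)+\kappa+\sqrt{\kappa^2+2\kappa F}\Big\}.$$
3. Reject $H^i$ if $Z^i\in R(F)$, where $R(F)$ consists of all $z\in Q$ such that
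$$G_d(|z-\theta|^2)\le\frac\alpha3\left(\frac1m+\frac{P_\theta(Q)-P_0(Q)}{\widehat N}\right)\quad\text{for every }\theta\in\Theta_0. \tag{3.1}$$

Each null point receives a share of the level according to how much it raises the expected count. For the likelihood-ratio filter
$$Q_r=\{z:|z|\ge r\ell\},$$
the right side of (3.1) depends only on $|\theta|$. By (2.1), checking (3.1) is then a one-dimensional search.

### 3.2 Controlling the FWER

**Theorem 3.2.** Algorithm 1 has FWER at most $\alpha$ for every $m$ and every configuration.

*Proof.* By Anderson (1955), the probability of a symmetric convex set under $P_\theta$ is largest at $\theta=0$. So $n_j=P_{\theta^j}(Q)-P_0(Q)\ge0$. Put $N=\sum_jn_j$ and $\mu=\mathrm EF=mP_0(Q)+N$.

Chernoff's bound $P(F\le\mu-t)\le e^{-t^2/(2\mu)}$ shows that $F>\mu-\sqrt{2\kappa\mu}$ with probability at least $1-\alpha/3$. Solving for $\mu$ gives $\widehat N\ge\max\{1,N\}$ on this event. Rejection of a true $H^i$ then implies
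$$G_d(|Z^i-\theta^i|^2)\le\frac\alpha3\left(\frac1m+\frac{n_i}{\max\{1,N\}}\right).$$
The left side is uniform on $(0,1)$. The right sides are nonrandom and sum to at most $2\alpha/3$. ∎

## 4 Local Asymptotic Analysis

### 4.1 Characterization of the Optimal Efficiency

Fix $f_0$. For $\lambda\ge1$ define
$$r(\lambda)=\sqrt{\max\{s^2,\ 1-2\lambda^2f_0\}},\qquad \Psi(\lambda)=\big((\lambda+1)s-r(\lambda)\big)^2+\lambda^2/d .$$
The function $\Psi$ is continuous, strictly increasing and unbounded. Also $\Psi(1)\le1$, with equality exactly when $f_0\ge1/(2d)$. Let $\lambda_*\ge1$ be the unique solution of $\Psi(\lambda)=1$, and put $r_*=r(\lambda_*)$.

**Theorem 4.1.** Every valid procedure with one filter satisfies
$$\operatorname{eff}(f_0)\le\lambda_*^{-2}.$$
Algorithm 1 with the filter $Q_{r_*}$ attains equality. In particular, a two-stage procedure can have efficiency one if and only if $f_0\ge1/(2d)$.

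For $f_0=0$ we have $r_*=1$ and
$$\lambda_*=s(1-s)+\sqrt{1-(1-s)^2/d}.$$
When $d=2$, this gives $\lambda_*^2=1+\sqrt{\sqrt2-5/4}$. Some values of the optimal efficiency are:

| | $f_0=0$ | $f_0=0.1$ | $f_0=0.2$ | $f_0\ge0.25$ |
|---|---|---|---|---|
| $d=2$ | 0.712 | 0.815 | 0.935 | 1 |

For $d=3$ and $f_0=0$ the value is $0.764$, and it tends to one as $d$ grows.

Informally, two constraints determine $\lambda_*$. The filter $Q_r$ passes about $m^{1-r^2}$ nulls from the origin, so $F$ fluctuates by about $m^{(1-r^2)/2}$. Fewer strong nulls than this go unnoticed, which forces $r$ to be large. But $m$ weak nulls of norm $(r-s)\ell$ add only about $m^{1/d}$ to $F$, so they look like a sparse configuration. Their observations fill a ball of radius $\ell$. The equation $\Psi(\lambda)=1$ says that this ball just reaches the alternative of norm $\lambda\ell$ with equal coordinates.

### 4.2 Case Study: Filters for the Joint Significance Test

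We next bound the efficiency of existing proposals. The filter thresholds $c_m$ below are arbitrary nonrandom sequences.

**Proposition 4.2.** Consider a valid procedure.

1. Suppose it rejects the hypotheses whose joint significance $p$-values fall below a common threshold, which may depend on all the data. Then $\operatorname{eff}(f_0)\le df_0$.

Now let $d=2$, and let the procedure be two-stage.

2. If $Q=\{\max(|z_1|,|z_2|)\ge c_m\}$, then $\operatorname{eff}(0)\le1/2$.
3. If $Q=\{|z_1z_2|\ge c_m\}$, then $\operatorname{eff}(0)=0$.
4. If $Q=\{|z|\ge c_m\}$ and the base test rejects when $y(Z^i)$ exceeds a function of $F$, then $\operatorname{eff}(0)\le(3-\sqrt5)/2=0.381\ldots$

Part 1 covers Bonferroni, Holm and the Bonferroni version of AdaFilter. Part 2 covers ScreenMin with any second stage. Part 4 shows that the likelihood-ratio filter, although optimal with (3.1), combines poorly with the joint significance test. That test can still be used optimally, with a different filter.

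**Theorem 4.3.** Let $f_0=0$ and
$$Q=\{w(z)\ge\ell\}\cup\{|z|\ge\lambda_*\ell\}.$$
With $R(F)$ from Algorithm 1, put $\zeta(F)=\inf\{t:Q\cap\{y(z)\ge t\}\subseteq R(F)\}$. Reject $H^i$ when $Z^i\in Q$ and $y(Z^i)>\zeta(F)$. This procedure has FWER at most $\alpha$ for every $m$, and $\operatorname{eff}(0)=\lambda_*^{-2}$.

For $d=2$, this filter passes a hypothesis when either a minimum $p$-value filter or a likelihood-ratio filter passes it.

**Example 4.4.** Let $d=2$. Pass the hypotheses with $G_2(|Z^i|^2)\le\alpha/m$, and apply the joint significance test at level $\alpha/F$. If every nonzero coordinate of a null parameter is idealized as infinite, the FWER is at most $2\alpha$. On $f$-sparse configurations $F\le m^f+O_P(1)$, so the procedure detects every $(x,f)$ with $g(x,f)>1$. Theorem 4.1 holds for every level below one. Hence, once intermediate nulls are allowed, the largest FWER of this procedure has limit superior one.

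The loss in Theorem 4.1 is therefore invisible when the nulls are divided into discrete types.

### 4.3 Multiple Filters

**Theorem 4.5.**

1. Every valid procedure with a bounded number of filters has $\operatorname{eff}(0)<1$.
2. For each $k\ge1$, there is a procedure with $k$ filters and $\operatorname{eff}(2^{-k}/d)=1$. For each $k\ge2$, there is one with $\operatorname{eff}(0)\ge(1+2^{1-k}/d)^{-1}$.
3. For any sequence $k_m\to\infty$, there is a procedure with $k_m$ filters and $\operatorname{eff}(0)=1$.

The procedures in parts 2 and 3 have FWER at most $\alpha$ for every $m$.

For $d=2$, a second filter thus raises the efficiency from $0.7116$ to at least $0.8$.

## 5 Concluding Remarks

We found the exact efficiency of the best two-stage procedure, and showed that matching the oracle requires an unbounded number of filters. Both limits come from weak nulls that the counts cannot distinguish from a smaller number of strong ones.

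The results assume independent normal statistics and filters common to all hypotheses. The efficiency is a worst-case measure, to first order in $\log m$. We did not tune the constants in Algorithm 1, and we make no claim about its power at a given $m$. We also do not know whether the bounds in Theorem 4.5(2) are optimal for $k\ge2$.

## Appendix: Proofs

Priors and sets may depend on $m$, while $x,u,f,a,h,r$ are fixed. For a prior $\pi$, write $P_\pi=\int P_\theta\,\pi(d\theta)$. For a Borel set $C$, write $p(C)=\sup_\theta P_\theta(C)$. All lemmas also hold along subsequences. We use the tail estimate $G_d(t\ell^2)=m^{-t+o(1)}$, which is uniform for bounded $t\ge0$.

### A.1 Lemmas for the impossibility results

**Lemma A.1.** Let $u\in\Theta_0$, $|x-u|^2<a\le1$ and $\pi(\{\ell u\})\ge m^{a-1}/2$. Draw an index $I$ uniformly, draw $Z^I$ from $P_{\ell x}$, and draw the other observations independently from $P_\pi$. Suppose that $H^I$ is rejected with probability tending to one. Then the FWER, averaged over independent $\theta^j\sim\pi$, tends to one.

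*Proof.* Let $\nu$ be $P_{\ell x}$ conditioned on $|z-\ell x|\le\sqrt\ell$. Its total variation distance from $P_{\ell x}$ tends to zero. On this ball,
$$dP_{\ell u}/dP_{\ell x}\ge m^{-|x-u|^2-o(1)}.$$
Hence, for a small $\eta>0$ and $\epsilon=m^{\eta-1}$, we have $\pi(\{\ell u\})P_{\ell u}\ge\epsilon\nu$ for large $m$.

We can therefore generate the pairs $(\theta^j,Z^j)$ under $\pi$ by marking each index independently with probability $\epsilon$. A marked index receives $\theta^j=\ell u$ and $Z^j\sim\nu$, and an unmarked index receives the residual law. Let $M$ be the number of marks, and choose $I$ uniformly among the marked indices, if there are any.

Compare this with the scheme that first chooses $I$ uniformly, marks it, and treats the other indices as before. The likelihood ratio of the second scheme to the first is $M/(m\epsilon)$, and
$$\mathrm E\,|M/(m\epsilon)-1|\le(m\epsilon)^{-1/2}\to0.$$
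By assumption, $H^I$ is rejected with probability tending to one in the second scheme. The same then holds in the first, where $H^I$ is true. ∎

*Proof of Proposition 2.3.* Reject when both $G_d(|Z^i|^2)\le\alpha/(2m)$ and $G_1(y(Z^i)^2)\le\alpha/(2m^f)$. On $f$-sparse configurations, the zero and the nonzero nulls each contribute at most $\alpha/2$ to the FWER. This rule detects every $(x,f)$ with $g(x,f)>1$.

Conversely, suppose that $(x,f)$ is detected. If $|x|<1$, apply Lemma A.1 with $u=0$, $a=1$ and $\pi=\delta_0$. If $y(x)^2<a<f$, obtain $u$ from $x$ by setting a coordinate of least modulus to zero, and take
$$\pi=(1-m^{a-1})\delta_0+m^{a-1}\delta_{\ell u}. \tag{A.1}$$
In both cases the configurations drawn are $f$-sparse with probability tending to one. So the largest FWER on such configurations tends to one. ∎

The filters of a procedure partition $\mathbb R^d$ into *cells*.

**Lemma A.2.** Let $u,x,a,\pi$ satisfy the three conditions in the first sentence of Lemma A.1, and let $\pi'(\theta\ne0)=o(m^{f-1})$. Suppose that
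$$\sum_{\text{cells }C}\Big(\sqrt{P_\pi(C)}-\sqrt{P_{\pi'}(C)}\Big)^2=o(1/m). \tag{A.2}$$
Then the procedure cannot both be valid and detect $(x,f)$.

*Proof.* Suppose it detects $(x,f)$. Run the experiment of Lemma A.1 with $\pi'$ in place of $\pi$. By Markov's inequality the configuration is $f$-sparse with probability tending to one, so $H^I$ is rejected with probability tending to one.

This decision uses the other $m-1$ observations only through their cell counts. By (A.2) and tensorization of the Hellinger distance, the laws of these counts under $\pi$ and $\pi'$ have total variation distance $o(1)$. Lemma A.1 now contradicts validity. ∎

To check (A.2) we use $(\sqrt A-\sqrt B)^2\le\min\{|A-B|,\ (A-B)^2/B\}$.

**Lemma A.3.** Let $r>0$ and $P_0(C)=O(p(C)m^{-r^2})$. If $|u|=h\le r$, then
$$P_{\ell u}(C)=O\big(p(C)m^{-(r-h)^2}\big).$$

*Proof.* By Hölder's inequality, $e^{|\theta|^2/2}P_\theta(C)=\int_Ce^{\theta\cdot z}\,dP_0$ is log-convex in $\theta$. Interpolate between the origin and the point of norm $r\ell$ in the direction $u$. This gives
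$$m^{h^2}P_{\ell u}(C)\le P_0(C)^{1-h/r}\big(m^{r^2}p(C)\big)^{h/r},$$
and the claim follows. ∎

**Lemma A.4.** Let a valid procedure with one filter $Q$ detect $(x,f)$. Let $C$ be $Q$ or its complement, chosen so that $q=P_0(C)\le1/2$, and put $p=p(C)$.

1. If $y(x)^2<a<1/2$, then $q>0$ for large $m$, and $q/p=O(m^{2a-1})$.
2. If $q>0$, $q/p=O(m^{-r^2})$, $0<h<r$ and $1-(r-h)^2<f$, then $(w(x)-h)^2+y(x)^2\ge1$.

*Proof.* For part 1, take $\pi$ from (A.1) and $\pi'=\delta_0$. If $q=0$, then $C$ has Lebesgue measure zero and the sum in (A.2) vanishes. Otherwise $|P_\pi(C)-q|\le m^{a-1}p$, so the sum is at most
$$\frac{m^{2a-2}p^2}{q(1-q)}\le 2m^{2a-2}\,\frac pq .$$
If the claim failed, (A.2) would hold along a subsequence, contradicting Lemma A.2.

For part 2, suppose the conclusion fails. By (2.1), there is $u\in\Theta_0$ with $|u|=h$ and $|x-u|<1$. Choose $\vartheta$ with $P_\vartheta(C)\ge p/2$, and put
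$$b=\frac{P_{\ell u}(C)-q}{P_\vartheta(C)-q}.$$
Lemma A.3 gives $|b|=O(m^{-(r-h)^2})=o(m^{f-1})$. With $b^\pm$ the positive and negative parts of $b$, define
$$\pi=\tfrac12\delta_{\ell u}+\tfrac12(1-b^-)\delta_0+\tfrac12b^-\delta_\vartheta,\qquad \pi'=(1-\tfrac12b^+)\delta_0+\tfrac12b^+\delta_\vartheta .$$
Then $P_\pi(C)=P_{\pi'}(C)$ exactly. This contradicts Lemma A.2 with $a=1$. ∎

### A.2 Lemmas for Algorithm 1

For $0<r\le1$, put $f^*=\max\{f,(1-r^2)/2\}$ and
$$D(x,h)=(w(x)-h)^2+y(x)^2-\min\big\{1,\ f^*+(r-h)_+^2\big\}.$$
Since $(w-h)^2\ge(r-h)_+^2$ when $w\ge r$,
$$w(x)\ge r\quad\Longrightarrow\quad D(x,h)\ge y(x)^2-f^*\ \text{ for all }h\ge0. \tag{A.3}$$

**Lemma A.5.** Run Algorithm 1 with a filter satisfying $\{w(z)\ge r\ell\}\subseteq Q\subseteq Q_r$. Let $K\subset\mathbb R^d$ and $\eta>0$ be such that $|x|\ge1+\eta$ and $D(x,h)\ge\eta$ for all $x\in K$ and $h\ge0$. Then $Q\cap\ell K\subseteq R(F)$ with probability tending to one, uniformly over $f$-sparse configurations.

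In particular, with $Q=Q_r$, the algorithm detects $(x,f)$ if $|x|>1$ and $D(x,h)>0$ for all $h\ge0$.

*Proof.* In the notation of Theorem 3.2, $N\le m^f$ and $\mu\le m^{1-r^2+o(1)}+m^f$. Since $\operatorname{var}F\le\mu$, we have $\widehat N\le N+O_P(1+\sqrt\mu)$. Thus $\widehat N\le m^{f^*+\eta/2}$ with probability tending to one. We check (3.1) on this event, for $z\in\ell K$ and $\theta\in\Theta_0$ with $|\theta|=h\ell$.

Let $h_0=\min\{\eta,r\}/2$. If $h\le h_0$, then $|z-\theta|\ge(1+\eta/2)\ell$, and the term $1/m$ in (3.1) suffices.

Let $h>h_0$. Since $\theta$ has a zero coordinate, $w(Z)\ge Z\cdot\theta/|\theta|$. Hence $P_\theta(Q)\ge m^{-(r-h)_+^2-o(1)}$, uniformly in $\theta$. The same lower bound holds for $P_\theta(Q)-P_0(Q)$, because $P_0(Q)\le m^{-r^2+o(1)}$. Put $t=\min\{1,f^*+(r-h)_+^2\}$. The right side of (3.1) is at least $m^{-t-\eta/2-o(1)}$. By (2.1), the left side is at most $m^{-t-\eta+o(1)}$. This proves the first claim.

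For the second, $D$ is continuous and tends to infinity with $h$, locally uniformly in $x$. So a small neighborhood of $x$ can serve as $K$, and $Z^i/\ell\to x$ in probability. ∎

**Lemma A.6.** Let $\lambda=\lambda_*$, $r=r_*$ and $f>f_0$. If $|x|\ge\lambda$ and $y(x)^2>\lambda^2f$, then $D(x,h)>0$ for all $h\ge0$.

*Proof.* Write $w=w(x)$ and $y=y(x)$. Since $(1-r^2)/2\le\lambda^2f_0$, we have $y^2>f^*$. By (A.3) we may assume $w<r$. Then $y^2>\lambda^2-r^2\ge\lambda^2(1-r^2)$, so in fact $f^*<y^2/\lambda^2$.

Suppose $D(x,h)\le0$. Then $y\le1$ and $h\ge h_1=w-\sqrt{1-y^2}$. Also $h<r$ and
$$y^2-f^*\le(r-h)^2-(w-h)^2.$$
The right side decreases in $h$, so the inequality holds at $h_1$ as well. There it reads $1-f^*\le(r-h_1)^2$. Hence
$$w<W(y),\qquad\text{where } W(y)=r+\sqrt{1-y^2}-\sqrt{1-y^2/\lambda^2}. \tag{A.4}$$

We show that this is impossible. The function $W$ is nonincreasing on $[0,1]$. Put $y_*=\lambda/\sqrt d$. The equation $\Psi(\lambda)=1$ says that $\sqrt{1-y_*^2}=(\lambda+1)s-r$, so $W(y_*)=\lambda s$.

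If $y\ge y_*$, then $w\ge\sqrt{d-1}\,y\ge\lambda s\ge W(y)$, contradicting (A.4).

If $y<y_*$, then
$$w-W(y)\ge(1+1/\lambda)\sqrt{\lambda^2-y^2}-\sqrt{1-y^2}-r.$$
The right side vanishes at $y_*$. It is nonincreasing wherever
$$(1+1/\lambda)\sqrt{\frac{1-y^2}{\lambda^2-y^2}}\ge1.$$
The ratio is nonincreasing in $y$, so it suffices to check this condition at $y_*$. There it becomes $(2\lambda+1)s\ge(\lambda+1)r$, which holds because $s>2/3$ and $r\le1\le\lambda$. Thus $w\ge W(y)$, again contradicting (A.4). ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* By Theorem 3.2 and Lemmas A.5 and A.6, Algorithm 1 with $Q_{r_*}$ is valid and has efficiency at least $\lambda_*^{-2}$.

For the converse, let $1\le\lambda<\lambda_*$. Suppose a valid procedure with one filter detects every $(x,f)$ with $f>f_0$ and $g(x,f)>\lambda$. Since $\Psi(\lambda)<1$, we must have $r(\lambda)>s$. Therefore $r(\lambda)^2=1-2\lambda^2f_0$ and $\lambda^2f_0<1/(2d)$.

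For each $a\in(\lambda^2f_0,1/2)$ there is a detected pair with $y(x)^2<a$. Indeed, take $f$ just above $f_0$, one coordinate of $x$ just above $\lambda\sqrt f$, and the other coordinates large. Lemma A.4(1) gives $q/p=O(m^{-r^2})$ for every $0<r<r(\lambda)$.

Now take $f=1/d$ and $x=\lambda'(1,\dots,1)/\sqrt d$ with $\lambda'>\lambda$. This pair is detected. For $0<h<r(\lambda)-s$, choose $r<r(\lambda)$ with $r-h>s$. Lemma A.4(2) gives
$$(\lambda's-h)^2+\lambda'^2/d\ge1.$$
Letting $\lambda'\downarrow\lambda$ and $h\uparrow r(\lambda)-s$ yields $\Psi(\lambda)\ge1$, a contradiction. ∎

*Proof of Proposition 4.2.* Let $\lambda\ge1$ be a number as in Definition 2.4.

For part 1, if $\lambda^2f_0<1/d$, some pair with $y(x)^2<1/d$ is detected. Put $\theta^i=\ell x$ and all other parameters at zero. Since $P_0(y(Z)\ge t\ell)=m^{-dt^2+o(1)}$, with probability tending to one some true null has a smaller $p$-value than $H^i$. It is then rejected too, contradicting validity.

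In parts 2–4, Lemma A.4(1) applies for every $a\in(0,1/2)$. For each of the three filters, $P_\theta(Q)$ is smallest at zero, since $|Z_1|$ and $|Z_2|$ are independent and stochastically smallest there. If $C$ were the complement of $Q$, we would have $q=p$, which the lemma excludes for large $m$. Hence $C=Q$ and $P_0(Q)\le m^{-1+o(1)}$.

In part 2 this forces $\liminf c_m/\ell\ge1$. For $t<1$, the alternative $x=(t,t)$ is filtered with probability tending to one, and $g(x,1/2)=\sqrt2\,t$. So $\lambda\ge\sqrt2$.

In part 3, $Q$ contains $\{|z_1|,|z_2|\ge\sqrt{c_m}\}$, so $\liminf c_m/\ell^2\ge1/2$. The alternative $x=(t,1/(4t))$ is filtered, and $g(x,f)\ge t$ for small $f$. Since $t$ is arbitrary, no finite $\lambda$ exists.

In part 4, pass to a subsequence with $c_m/\ell\to\rho$. Then $\rho\ge1$. Also $\rho\le\lambda$, because every $x\notin\Theta_0$ with $|x|>\lambda$ is detected for small $f$.

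The procedure detects $(x,f)$ whenever $|x|>\rho$ and $y(x)>\lambda\sqrt f$. To see this, compare $x$ with a point $x'$ such that $|x'|>\lambda$ and $\lambda\sqrt f<y(x')<y(x)$, keeping the other observations fixed. With probability tending to one, both points pass the filter and give the same $F$, and $x$ gives the larger base statistic.

Lemma A.4(2) applies for every $r<\rho$. For small $f$, pass to the limit
$$y=\lambda\sqrt f,\qquad w=\sqrt{\rho^2-\lambda^2f},\qquad h=\rho-\sqrt{1-f}.$$
We obtain
$$1\le(w-h)^2+y^2=1-f+\frac{2h\lambda^2f}{\rho+w}.$$
Divide by $f$ and let $f\to0$. This gives $(\rho-1)\lambda^2\ge\rho$. Since $\rho\le\lambda$, it follows that $\lambda(\lambda-1)\ge1$, that is, $\lambda\ge(1+\sqrt5)/2$. ∎

*Proof of Theorem 4.3.* The function $w$ is a norm, so the complement of $Q$ is convex and symmetric. Every rejection is also made by Algorithm 1, which gives FWER control.

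Let $g(x,f)>\lambda_*$, and choose $y_0$ with $\lambda_*\sqrt f<y_0<y(x)$. Put
$$K=\{v:\ y(v)\ge y_0,\ \text{and } w(v)\ge1\text{ or }|v|\ge\lambda_*\}.$$
On $K$, the norm is bounded below by a number greater than one. Take $r=1$. Where $w(v)\ge1$, (A.3) gives $D\ge y_0^2-f>0$. The rest of $K$ lies in a compact subset of $\{|v|\ge\lambda_*,\ y(v)\ge y_0\}$, on which Lemma A.6 gives a positive lower bound for $D$.

By Lemma A.5, $\zeta(F)\le y_0\ell$ with probability tending to one. So $(x,f)$ is detected. Theorem 4.1 gives the matching upper bound on the efficiency. ∎

*Proof of Theorem 4.5, part 1.* We construct an undetected pair with $g(x,f)>1$.

Discard the cells of Lebesgue measure zero. Pass to a subsequence on which the number of cells $C_c$ is constant and the limits
$$\eta_c=\lim\frac{\log(p_c/q_c)}{\log m}\in[0,\infty]$$
exist, where $p_c=p(C_c)$ and $q_c=P_0(C_c)$. Let $T=\{c:\eta_c\ge1\}$, and put
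$$\Delta_c(\theta)=\frac{P_\theta(C_c)-q_c}{p_c}\in[-1,1],\qquad \Delta(\theta)=(\Delta_c(\theta))_{c\in T}.$$
Applying Lemma A.3 with $r\uparrow1$ gives
$$|\Delta(\ell u)|\le m^{-(1-|u|)^2+o(1)}\quad\text{for }|u|<1. \tag{A.5}$$

*Step 1: an approximate basis.* Choose points $\vartheta_1,\vartheta_2,\dots$ successively. Let $E_j$ be the span of $\Delta(\vartheta_1),\dots,\Delta(\vartheta_j)$, with $E_0=\{0\}$. Put
$$\sigma_j=\sup_\theta\operatorname{dist}(\Delta(\theta),E_{j-1}),$$
and take $\vartheta_j$ attaining at least half of this supremum. The $\sigma_j$ are bounded and nonincreasing in $j$, and $\sigma_{|T|+1}=0$.

Along a further subsequence, $-\log\sigma_j/\log m\to\tau_j\in[0,\infty]$ for $j\le|T|+1$. Let $J$ be the number of indices with $\tau_j=0$, so that $\tau_{J+1}>0$.

The Gram matrix of $\Delta(\vartheta_1),\dots,\Delta(\vartheta_J)$ has bounded entries. Its determinant is at least $\prod_{j\le J}(\sigma_j/2)^2=m^{-o(1)}$. By orthogonal projection and Cramer's rule, for each $u$ there are coefficients $b_j$ with
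$$\Big|\Delta(\ell u)-\sum_{j\le J}b_j\Delta(\vartheta_j)\Big|\le\sigma_{J+1},\qquad \sum_{j\le J}|b_j|\le m^{o(1)}|\Delta(\ell u)|. \tag{A.6}$$

*Step 2: the alternative.* Choose $0<a<\min\{1/d,\tau_{J+1}\}$ such that $2a<1-\eta_c$ for every $c\notin T$. Then choose $w\in(\sqrt{1-a},1)$, and $f$ and $y>0$ with
$$\max\{a-(1-w)^2,\ 1-w^2\}<f<y^2<a.$$
Let $x$ have its first $d-1$ coordinates equal to $w/\sqrt{d-1}$ and its last equal to $y$. Then $y(x)=y$ and $g(x,f)>1$. Obtain $u$ by setting the last coordinate to zero, so that $|u|=w$ and $|x-u|^2<a$.

*Step 3: the priors.* With $\epsilon=m^{a-1}$ and $b_j$ from (A.6), define
$$\pi=\delta_0+\epsilon(\delta_{\ell u}-\delta_0)+\epsilon\sum_jb_j^-(\delta_{\vartheta_j}-\delta_0),\qquad \pi'=\delta_0+\epsilon\sum_jb_j^+(\delta_{\vartheta_j}-\delta_0).$$
By (A.5) and (A.6), these are probability measures for large $m$, and
$$\pi'(\theta\ne0)\le m^{a-1-(1-w)^2+o(1)}=o(m^{f-1}).$$
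For every cell,
$$P_\pi(C_c)-P_{\pi'}(C_c)=\epsilon p_c\Big(\Delta_c(\ell u)-\sum_jb_j\Delta_c(\vartheta_j)\Big).$$
If $c\in T$, its modulus is at most $\epsilon\sigma_{J+1}=o(1/m)$. If $c\notin T$, its modulus is at most $2\epsilon p_c$ for large $m$, while $P_{\pi'}(C_c)\ge q_c/2$. Such a cell contributes at most
$$8\epsilon^2p_c/q_c=m^{2a-2+\eta_c+o(1)}=o(1/m)$$
to the sum in (A.2). Hence (A.2) holds, and Lemma A.2 shows that $(x,f)$ is not detected. ∎

*Proof of Theorem 4.5, parts 2 and 3.* Put $r_j^2=1-2^{1-j}/d$. For $j\le k$, run Algorithm 1 with filter $Q_{r_j}$ at level $2^{-j}\alpha$, and take the union of the rejections. The FWER is at most $\alpha$.

Let $g(x,f)>1$ and $y(x)^2>2^{-k}/d$. Let $j\ge1$ be the first index with $y(x)^2>2^{-j}/d=(1-r_j^2)/2$. If $j=1$, then $w(x)\ge s|x|>r_1$. If $j>1$, then $w(x)^2>1-y(x)^2\ge r_j^2$. By (A.3) and Lemma A.5, the $j$-th procedure detects $(x,f)$. Since $y(x)^2>f$, this proves $\operatorname{eff}(2^{-k}/d)=1$. It also proves part 3, because each pair with $g(x,f)>1$ is detected by one fixed $j$.

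For $k\ge2$, replace $r_k$ by $1$. The first $k-1$ procedures handle $y(x)^2>2^{1-k}/d$. In the remaining case, $g(x,f)^2>1+2^{1-k}/d$ implies $w(x)>1$, so the last procedure detects $(x,f)$. ∎
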